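\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\I{\mathbb{I}}
\newcommand\cont{\mathfrak{c}}
\newcommand\CH{\mathsf{CH}}
\newcommand\MA{\mathsf{MA}}
\newcommand\ZFC{\mathsf{ZFC}}
\newcommand\calN{\mathcal{N}}
\newcommand\calM{\mathcal{M}}
\newcommand\fin{\operatorname{fin}}
\newcommand\err{\operatorname{err}}
\newcommand\cov{\operatorname{cov}}
\newcommand\non{\operatorname{non}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Machine learning, a few variables at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite subsets of the unit interval can be learned precisely when
$2^{\aleph_0}<\aleph_\omega$, and K.~P.~Hart has shown that no Borel measurable
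function will do the job.

This note determines how much measurability a solution can have.
For compression schemes every measurable variable costs exactly one aleph, and
for learners there is a sharp bound on the error.
Whether a learner can be Borel in each sample point separately turns out to
depend on more than the size of the continuum.
\end{abstract}

\section*{Introduction}

Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff \cite{BD} reduced the
learning of finite subsets of $\I=[0,1]$ to finding an $(m+1)\to m$ monotone
compression scheme. They proved that there is one if and only if
$\cont<\aleph_m$, where $\cont=2^{\aleph_0}$.
Hart \cite{Hart} traced this equivalence to a theorem of Kuratowski and proved
that neither a scheme nor a learner can be Borel measurable.
Pestov \cite{Pestov} did the same for Lebesgue measurability.

These results are the two ends of one scale.
We shall see that a scheme can be measurable in $j$ prescribed variables, the
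others being held fixed, if and only if
$$\cont<\aleph_{m-j}.$$
The case $j=0$ is the theorem of \cite{BD}.
Hart and Pestov rule out $j=m+1$, and we find that $j=m-1$ is impossible
already.

It is harder to make a scheme Borel in \emph{every} group of $j$ variables.
I show that the same bound is attained under $\CH$, and consistently with
$\cont=\aleph_k$ for each finite $k\ge2$. For such $k$ it is also consistent
that no scheme of any size is Borel in each single variable.
A learner that is measurable in every $j$ of its $d$ sample points has error at
least $(j+2)/(d+1)$, and under $\CH$ this is exact.

The closest other work that I know of is that of T\"ornquist and Weiss
\cite{TW} and of Andretta and Notaro \cite{AN}, who characterize when
Kuratowski's decompositions can be $\Sigma^1_2$. The latter paper also notes
that the pieces cannot all have the Baire property. These are conditions on all
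variables jointly.
The comparison of cardinal invariants in Section~\ref{sec.separate} is familiar
from the study of strong Fubini theorems \cite{Friedman,Freiling,Shipman}.
Other borrowed ideas are credited where they are used.

The first two sections describe the problem and the results, the next two
contain the impossibility proofs, and the last one has the constructions.
The books \cite{Kechris} and \cite{Kunen} cover the background.
Independence statements assume that $\ZFC$ is consistent.

\section{Learners and compression schemes}

We write $\fin X$ for the family of finite subsets of $X$ and $[X]^n$ for the
family of those with $n$ elements.
The space $\fin\I$ carries the Hausdorff metric, with $\emptyset$ isolated.
We identify $[\I]^n$ with the set of strictly increasing tuples in $\I^n$.

\subsection{Learning and compressing}

A \emph{learner} with sample size $d$ is a map $G:\I^d\to\fin\I$.
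For $0<\varepsilon,\delta<1$ it is an \emph{$(\varepsilon,\delta)$-learner} if
$$\Pr_{S\sim P^d}\bigl[P(G(S))\le1-\varepsilon\bigr]\le\delta$$
for every finitely supported distribution $P$ on $\I$.
This is the EMX problem of \cite{BD} for the family $\fin\I$.
The \emph{error} of $G$ is
$$\err(G)=\sup_P\mathbb{E}_{S\sim P^d}\bigl[1-P(G(S))\bigr],$$
with $P$ as before. By Markov's inequality $G$ is an
$(\varepsilon,\delta)$-learner if $\err(G)\le\varepsilon\delta$.

\begin{definition}
Let $m\ge1$. A \emph{scheme of size $m$} on $X$ is a finite-to-one map
$\sigma:[X]^{m+1}\to[X]^m$ with $\sigma(F)\subseteq F$ for all $F$.

A set $F\in[X]^{m+1}$ is \emph{free} for $\eta:[X]^m\to\fin X$ if
$x\notin\eta(F\setminus\{x\})$ for all $x\in F$.
If there is no free set then $\eta$ is a \emph{reconstruction function of
size $m$}.
\end{definition}

The first notion is Hart's description of $(m+1)\to m$ monotone compression
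schemes. A scheme $\sigma$ yields the reconstruction function
$$\eta_\sigma(T)=\{x\notin T:\sigma(T\cup\{x\})=T\}.$$
Conversely, on a linearly ordered set a reconstruction function $\eta$ yields
the scheme $\sigma_\eta$ that omits from $F$ the smallest $x$ with
$x\in\eta(F\setminus\{x\})$.

We use two known theorems. A \emph{line in direction $i$} in $X^n$ is obtained
by fixing all coordinates but the $i$th.

\begin{theorem}[Kuratowski \cite{Kur}]\label{thm.Kur}
Let $n\ge1$. Then $|X|<\aleph_{\alpha+n-1}$ if and only if $X^n$ is the union
of $n$ sets, the $i$th of which meets every line in direction $i$ in fewer than
$\aleph_\alpha$ points.
\end{theorem}

\begin{theorem}[\cite{BD}, see also \cite{Hart}]\label{thm.BD}
There is a scheme of size $m$ on $X$ if and only if $|X|<\aleph_m$.
\end{theorem}

From now on $X=\I$, unless another set is named.

\subsection{Measurability in some of the variables}

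\begin{definition}
Let $f$ be defined on $\I^n$ or on $[\I]^n$, and let $J$ be a set of
coordinates. A \emph{$J$-section} of $f$ is a function obtained by fixing the
coordinates outside $J$.
We call $f$ \emph{$j$-Borel} if all its $J$-sections with $|J|\le j$ are Borel
measurable.
Lebesgue measurability and the Baire property give, in the same way, the
\emph{$j$-Lebesgue} and \emph{$j$-Baire} functions.
For $j=1$ we say \emph{separately} Borel, and so on.
\end{definition}

In the next lemma `measurable' stands for any one of the three notions.
The probabilistic arguments in (a) and (c) are essentially those of \cite{BD}.

\begin{lemma}\label{lem.translate}
\begin{enumerate}
\item[(a)] If there is a $j$-measurable reconstruction function of size $m$,
then there are $j$-measurable schemes of all sizes $m'\ge m$, and for every $d$
there is a $j$-measurable learner $G$ with $\err(G)\le m/(d+1)$.
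\item[(b)] If $\sigma$ is a $(j+1)$-Borel scheme, then $\eta_\sigma$ is
$j$-Borel.
\item[(c)] If $G$ is an $(\varepsilon,\delta)$-learner with sample size $d$,
then for large $m$
$$\eta_G(T)=\bigcup\{G(S):S\in T^d\text{ has distinct entries}\}$$
defines a reconstruction function of size $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\eta$ be the given function. For finite $E$ put
$$\eta^+(E)=E\cup\bigcup\{\eta(T):T\in[E]^m\}.$$
The restriction of $\eta^+$ to $[\I]^{m'}$ is a $j$-measurable reconstruction
function. Its scheme is $j$-measurable too, because membership is a closed
relation.

Let $G(S)$ be $\eta^+$ of the set of entries of $S$.
Cut a section of $G$ with at most $j$ variables into finitely many Borel
pieces, according to how the entries are ordered and which of them coincide.
On each piece $G$ is a finite union of coordinates and of sections of $\eta$ in
some of the variables. So $G$ is $j$-measurable. (In the Lebesgue and Baire
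cases we may ignore the pieces where a variable coincides with another entry.)

Draw $x_0,\dots,x_d$ independently from $P$. Call $x_i$ missed if it is not in
the value of $G$ at the other $d$ entries.
A missed entry occurs only once, and $m+1$ missed entries would form a free
set. By symmetry $x_d$ is missed with probability at most $m/(d+1)$.

(b) On a section with at most $j$ variables the relation
$x\in\eta_\sigma(T)$ is Borel in $(T,x)$, and it holds for finitely many $x$
for each $T$. Apply the Luzin--Novikov theorem \cite[18.10]{Kechris}.

(c) Let $P$ be uniform on $F\in[\I]^{m+1}$. For large $m$ we have
$d/(m+1)\le1-\varepsilon$, and a sample has distinct entries with probability
greater than $\delta$. Some such sample $S$ then satisfies
$P(G(S))>d/(m+1)$. Thus $G(S)$ contains a point of $F$ that does not occur in
$S$, and $F$ is not free.
\end{proof}

\section{The results}

The first theorem contains Theorem~\ref{thm.BD} for $\I$ as well as the
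theorems of Hart and Pestov on schemes.

\begin{theorem}\label{thm.main}
Let $J$ consist of $j$ of the $m+1$ coordinates of $[\I]^{m+1}$.
The following are equivalent:
\begin{enumerate}
\item there is a scheme of size $m$ whose $J$-sections are Borel measurable;
\item there is one whose $J$-sections are Lebesgue measurable;
\item there is one whose $J$-sections have the Baire property;
\item $j<m$ and $\cont<\aleph_{m-j}$.
\end{enumerate}
\end{theorem}

The second says exactly what the value of $\cont$ decides when all groups of
$j$ variables are considered at once. If $\cont\ge\aleph_\omega$ there are no
schemes at all.

\begin{theorem}\label{thm.all}
Let $j,k\ge1$. In the theory $\ZFC+(\cont=\aleph_k)$ the statement `there is a
$j$-Borel scheme of size $m$' is
\begin{enumerate}
\item[(a)] refutable if $m\le k+j$,
\item[(b)] provable if $m>k+j$ and $k=1$,
\item[(c)] undecidable if $m>k+j$ and $k\ge2$.
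\end{enumerate}
For $k\ge2$ the existence of a $j$-Borel $(\varepsilon,\delta)$-learner, of
some sample size, is undecidable as well.
All this holds also for $j$-Lebesgue and for $j$-Baire functions.
\end{theorem}

For learners the impossibility theorem has a quantitative form.

\begin{theorem}\label{thm.error}
Let $0\le j<d$. Every $j$-Lebesgue learner $G$ with sample size $d$ satisfies
$$\err(G)\ge\frac{j+2}{d+1}.$$
Under $\CH$ there is a $j$-Borel learner for which equality holds.
\end{theorem}

An $(\varepsilon,\delta)$-learner has error at most
$\delta+(1-\delta)\varepsilon<1$. So it cannot be $(d-1)$-Lebesgue, let alone
Borel.

About $j=1$ we can say more. A map is of the \emph{first class} if preimages of
open sets are $F_\sigma$, and of the \emph{second class} if they are
$G_{\delta\sigma}$.
Let $\calN$ be the ideal of null sets. Then $\non(\calN)$ is the least
cardinality of a set that is not null, and $\cov(\calN)$ is the least number of
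null sets that cover $\I$. The same notation is used for the ideal $\calM$ of
meager sets.

\begin{theorem}\label{thm.separate}
\begin{enumerate}
\item[(a)] No scheme and no $(\varepsilon,\delta)$-learner is separately of the
first class. Under $\CH$ both can be separately of the second class.
\item[(b)] Assume Martin's Axiom $\MA$. There is a separately Borel scheme of
size $m$ if and only if $\cont<\aleph_{m-1}$, and there is a separately Borel
$(\varepsilon,\delta)$-learner if and only if $\cont<\aleph_\omega$.
\item[(c)] If there is a separately Lebesgue scheme or
$(\varepsilon,\delta)$-learner, then $\cov(\calN)\le\non(\calN)$.
When $\cont\le\aleph_2$ this inequality implies that both exist.
The same holds for separately Baire functions and $\calM$.
\end{enumerate}
\end{theorem}

\section{On the price of measurability}

\subsection{One aleph for each variable}

Call a subset of $\I^n$ \emph{finite in direction $i$} if it meets every line
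in that direction in a finite set.

We treat measure and category together. `Measurable' and `negligible' mean
either `Lebesgue measurable' and `null', or `with the Baire property' and
`meager'. Two facts about $\I^j$ are needed.
\begin{itemize}
\item A measurable set that is finite in some direction is negligible. This
follows from Fubini's theorem or the Kuratowski--Ulam theorem.
\item The non-negligible measurable sets form a union of countably many
families $\mathcal{L}_r$, such that for every infinite sequence from one
$\mathcal{L}_r$ some point lies in infinitely many terms.
For measure take the sets of measure at least $1/r$. For category take the sets
that are comeager in the $r$th basic open set.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Assume (4). By Theorem~\ref{thm.BD} there is a scheme of size $m-j$. Apply it
to the coordinates outside $J$ and keep those in $J$. The resulting scheme has
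continuous $J$-sections. This gives (1), and (1) implies (2) and (3).

Now let $\sigma$ be as in (2) or (3). By Theorem~\ref{thm.BD} we may assume
$j\ge1$. Take disjoint nondegenerate closed intervals $I_0<\dots<I_m$, and let
$A_i$ be the set of points of their product from which $\sigma$ omits the $i$th
coordinate. After rescaling and permuting coordinates we have
$\I^{m+1}=A_0\cup\dots\cup A_m$, where $A_i$ is finite in direction $i$ and has
measurable sections in the last $j$ coordinates.
The first fact above rules out $j=m+1$. So $n=m-j\ge0$, and we write points as
$(q,y,t)\in\I\times\I^n\times\I^j$.

For $1\le i\le m$, rational $q\in\I$ and $y\in\I^n$ let
$$A(i,q,y)=\{t\in\I^j:(q,y,t)\in A_i\}.$$
For fixed $y$ these countably many measurable sets cover $\I^j$, because $A_0$
is finite in direction $0$. Those with $i>n$ are negligible. Hence $n\ge1$, and
$\I^n$ is covered by the sets
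$$B(i,q,r)=\{y\in\I^n:A(i,q,y)\in\mathcal{L}_r\},\qquad1\le i\le n.$$

Suppose $B(i,q,r)$ contained infinitely many points $y$ on a line in direction
$i$. By the second fact, one $t$ would lie in $A(i,q,y)$ for infinitely many of
these $y$, whereas $A_i$ is finite in direction $i$.
So $\bigcup_{q,r}B(i,q,r)$ meets every line in direction $i$ in a countable
set. Theorem~\ref{thm.Kur}, with $\alpha=1$, gives $\cont<\aleph_n$.
\end{proof}

Theorem~\ref{thm.all}(a) follows at once.

\subsection{The error of a learner}

Write $\lambda^*$ for Lebesgue outer measure. The following observation lets us
handle one variable in which nothing is measurable.

\begin{lemma}\label{lem.outer}
Let $Y\subseteq\I$ satisfy $\lambda^*(Y)>\frac12$, and let $H:\I\to\fin\I$ be
arbitrary. For all but finitely many $a\in\I$ the set
$Y^a=\{y\in Y:a\notin H(y)\}$ has outer measure greater than $\frac12$.
\end{lemma}

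\begin{proof}
If $a_0,a_1,\dots$ are distinct then $Y$ is the increasing union of the sets
$\bigcap_{r\ge n}Y^{a_r}$, and outer measure is continuous along increasing
sequences.
\end{proof}

\begin{proof}[The lower bound in Theorem~\ref{thm.error}]
Fix $L>d$. A \emph{task} is a list $(i,s_1,\dots,s_d)$ of distinct numbers in
$\{0,\dots,L-1\}$ in which at most $j+1$ of the $s_r$ exceed $i$.
We shall find distinct points $x_0,\dots,x_{L-1}$ such that for every task
\begin{equation}\label{eq.task}
x_i\notin G(x_{s_1},\dots,x_{s_d}).
\end{equation}
This suffices. Let $P$ be uniform on these points and draw $d+1$ indices.
They are distinct with a probability that tends to $1$ as $L\to\infty$. Given
that they are, the last one is among the $j+2$ largest with probability
$(j+2)/(d+1)$, and then its point is missed.

Let $K$ be the number of tasks and put $\varepsilon_l=(2K)^{l-L}$.
At stage $l$ we choose $x_l$ and a set $Y_l\subseteq Y_{l-1}$ with
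$\lambda^*(Y_l)>\frac12$, starting from $Y_{-1}=\I$.

Consider, after stage $l$, a task with $i\le l$. Its variables $x_{s_r}$ with
$s_r>l$ are \emph{open}; there are at most $j+1$ of them.
If at most $j$ are open, the \emph{risk} of the task is the measure of the set
of values of the open variables for which \eqref{eq.task} fails.
This set is measurable by assumption. If no variable is open the risk is $0$
or $1$. We maintain the following for all tasks with $i\le l$.
\begin{enumerate}
\item[(i)] If at most $j$ variables are open, the risk is less than
$\varepsilon_l$.
\item[(ii)] If $j+1$ variables are open, then substituting any $y\in Y_l$ for
the open variable of least index leaves a risk less than $\varepsilon_0$.
\end{enumerate}
After the last stage (i) gives \eqref{eq.task}.

We take $x_l$ from $Y_{l-1}$. Tasks with $i<l$ are affected only if $l$ is one
of their $s_r$. If such a task satisfied (ii), it will satisfy (i).
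If it satisfied (i), its old risk is the integral over $x_l$ of its new risk.
The values of $x_l$ that make the new risk at least $\varepsilon_l$ therefore
form a set of measure at most $\varepsilon_{l-1}/\varepsilon_l=1/(2K)$.
Together these tasks exclude a set of measure at most $\frac12$, so infinitely
many points of $Y_{l-1}$ remain available.

Next consider the tasks with $i=l$. Suppose one of them has at most $j$ open
variables. Since the values of $G$ are finite, the second fact of the previous
subsection shows that only finitely many values of $x_l$ give it a risk of at
least $\varepsilon_0$. We exclude those values.
For the same reason the following set $H(y)$ is finite for every $y$: it
consists of the values of $x_l$ for which some task with $i=l$ and $j+1$ open
variables has risk at least $\varepsilon_0$ once $y$ is substituted as in (ii).
By Lemma~\ref{lem.outer} we can choose an available $x_l$, different from the
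earlier points, for which
$$Y_l=\{y\in Y_{l-1}:x_l\notin H(y)\}$$
has outer measure greater than $\frac12$. Then (i) and (ii) hold.
\end{proof}

\section{On separate measurability}\label{sec.separate}

Measurability in each single variable has a consequence that does not depend
on the size of the scheme.

\begin{proposition}\label{prop.intersection}
Let $\mathcal{A}$ be a family of subsets of $\I$ that contains the finite sets
and is closed under finite unions. Let $\eta$ be a reconstruction function of
size $m$ such that
$$C(R,z)=\bigl\{t\in\I\setminus R:
 z\in\eta\bigl((R\cup\{t\})\setminus\{z\}\bigr)\bigr\}$$
belongs to $\mathcal{A}$ whenever $z\in R\in[\I]^m$.
Then every infinite $Y\subseteq\I$ is the intersection of at most $|Y|$ members
of $\mathcal{A}$.
\end{proposition}

\begin{proof}
Suppose $Y$ is a counterexample. Call $E\subseteq\I\setminus Y$ \emph{good} if
$|E|\le m+1$ and every $F\in[Y]^{m+1-|E|}$ has a point $z$ with
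$z\in\eta((F\cup E)\setminus\{z\})$.
The empty set is good, and no set with $m+1$ elements is. So there is a good
set $E$ of maximal cardinality, and $|E|\le m$.

For $Q\in[Y]^{m-|E|}$ let $C_Q=\bigcup_{z\in Q}C(Q\cup E,z)$.
If $t\in Y\setminus Q$, then goodness applied to $Q\cup\{t\}$ shows that
$t\in C_Q$ or $t\in\eta(Q\cup E)$.
Hence $Y\setminus C_Q$ is finite, and $Y\cup C_Q\in\mathcal{A}$.
There are at most $|Y|$ of these supersets of $Y$, so their intersection
contains a point $t\notin Y$.
This $t$ is in every $C_Q$. It follows that $t\notin E$ and that $E\cup\{t\}$
is good, a contradiction.
\end{proof}

We apply this to $\eta_\sigma$ for a scheme $\sigma$, and to the function
$\eta_G$ of Lemma~\ref{lem.translate}(c) for an $(\varepsilon,\delta)$-learner
$G$.
In the first case $C(R,z)$ is, on each component of $\I\setminus R$, the set
where a one-variable section of $\sigma$ agrees with the continuous map
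$t\mapsto(R\cup\{t\})\setminus\{z\}$.
In the second case it is, apart from the removal of $R$, a finite union of
preimages of the closed set $\{K\in\fin\I:z\in K\}$ under sections of $G$ with
at most one variable.

\begin{proof}[The first class is impossible]
If $\sigma$ or $G$ is separately of the first class, then every $C(R,z)$ is a
$G_\delta$-set. Proposition~\ref{prop.intersection} would make the set of
rationals in $\I$ a $G_\delta$-set, against the Baire category theorem.
\end{proof}

\begin{proof}[The inequality in Theorem~\ref{thm.separate}(c) is necessary]
If $\sigma$ or $G$ is separately Lebesgue, then every $C(R,z)$ is measurable.
Take a non-null set of cardinality $\non(\calN)$ and let $Y$ be the union of
its rational translates modulo $1$. Then $\lambda^*(Y)=1$, so every measurable
superset of $Y$ has a null complement.
By Proposition~\ref{prop.intersection}, $\I\setminus Y$ is a union of at most
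$|Y|$ null sets. So is $Y$, and hence $\cov(\calN)\le\non(\calN)$.
For category, start from a nonmeager set; then $Y$ is nonmeager in every
interval and the argument is the same.
\end{proof}

Let $k\ge2$. Adding $\aleph_k$ Cohen reals to a model of $\CH$ gives
$\non(\calM)=\aleph_1$ and $\cov(\calM)=\cont=\aleph_k$. Adding $\aleph_k$
random reals gives the same for $\calN$; see \cite{BJ}.
In the first model no scheme or $(\varepsilon,\delta)$-learner is separately
Baire, and in the second none is separately Lebesgue.
This is one half of the undecidability in Theorem~\ref{thm.all}.

\section{Constructions}

\subsection{Ignoring the largest points}

Orders with small initial segments were used by Sierpi\'nski \cite{Sier} to
show that iterated integrals may differ. They give our simplest examples.

\begin{proposition}\label{prop.order}
Assume $\cont=\aleph_k$, and let $\prec$ be a linear order on $\I$ for which
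all sets $\{y:y\preceq x\}$ are countable (null, meager).
Then for every $j$ there is a $j$-Borel ($j$-Lebesgue, $j$-Baire)
reconstruction function of size $k+j+1$.
\end{proposition}

\begin{proof}
Take any reconstruction function $\theta$ of size $k+1$. For
$T\in[\I]^{k+j+1}$ let $\eta(T)$ be the value of $\theta$ at the $k+1$
$\prec$-smallest points of $T$.
Given $F\in[\I]^{k+j+2}$, let $F'$ consist of its $k+2$ $\prec$-smallest
points. Some $x\in F'$ lies in $\theta(F'\setminus\{x\})$, which equals
$\eta(F\setminus\{x\})$. So $F$ is not free.

A section with at most $j$ variables has at least $k+1$ fixed points. Let $Z$
be the smallest initial segment that contains them.
The value of $\eta$ depends only on which variables lie in $Z$ and on the
values of those variables.
If $Z$ is countable, the section is constant on each of countably many Borel
sets that cover its domain.
If $Z$ is null (meager), it is constant outside a null (meager) set.
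\end{proof}

Under $\CH$ we use a well-order of type $\omega_1$.
With Lemma~\ref{lem.translate}(a) this gives Theorem~\ref{thm.all}(b) and the
equality in Theorem~\ref{thm.error}.
For $j=1$ every one-variable section of the resulting scheme and learners
agrees with a continuous function outside a countable set, so it is of the
second class. This completes Theorem~\ref{thm.separate}(a).

If $\cont\le\aleph_2$ and $\cov(\calN)\le\non(\calN)$, then
$\non(\calN)=\cont$ or $\cov(\calN)=\aleph_1$.
In the first case well-order $\I$ in type $\cont$.
In the second, cover $\I$ by null sets $N_\xi$, $\xi<\omega_1$, and order the
points by the first $N_\xi$ that contains them, breaking ties by the usual
order. Either way the initial segments are null.
The same works for $\calM$, and this completes Theorem~\ref{thm.separate}(c).

\subsection{Martin's Axiom}

When $\CH$ fails a well-order of $\I$ has initial segments that are not Borel,
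so Borel sections require a different method.
We use the following consequence of $\MA$, obtained by almost disjoint coding
\cite[Ch.~II, \S2]{Kunen}: if $X\subseteq\I$ and $|X|<\cont$, then every subset
of $X$ is the trace on $X$ of a Borel set.
It follows that every map from such an $X$ to $\fin\I$ extends to a Borel map
on $\I$. To see this, identify $\fin\I$ with $2^\omega$ by a Borel isomorphism
and extend each coordinate.

\begin{proposition}\label{prop.MA}
Assume $\MA$ and $\cont=\aleph_k$. Then there is a separately Borel
reconstruction function of size $k+2$.
\end{proposition}

\begin{proof}
Let $\prec$ well-order $\I$ in type $\omega_k$. In this proof `largest' and
$\max$ refer to $\prec$. Put $X_y=\{x:x\prec y\}$. By Theorem~\ref{thm.BD}
there is a reconstruction function $\theta_y$ of size $k$ on $X_y$.

By recursion on $y$ we define Borel maps $\varphi_T:\I\to\fin\I$ for the sets
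$T\in[\I]^{k+1}$ with $\max T=y$, and we put
$\eta(T\cup\{x\})=\varphi_T(x)$ for $x\succ y$.
Thus stage $y$ defines $\eta$ on the sets whose second largest point is $y$.
We ensure the following.
\begin{enumerate}
\item[(i)] If $\max T=y$, then $\varphi_T(x)=\eta(T\cup\{x\})$ also for
$x\in X_y\setminus T$.
\item[(ii)] No set in $[\I]^{k+3}$ whose second largest point is $y$ is free.
\end{enumerate}
Then $\eta$ will be separately Borel by (i), and a reconstruction function by
(ii).

At stage $y$, the value $\eta(Q\cup\{x,y\})$ is already defined for
$Q\in[X_y]^k$ and $x\in X_y\setminus Q$. Extend this function of $x$ to a Borel
map $\psi_Q:\I\to\fin\I$.
For $R\in[X_y]^{k+1}$ let $Z_R$ be the Borel set of all $x\in\I$ for which
$$x\in\varphi_R(y),\quad\text{or}\quad y\in\varphi_R(x),\quad\text{or}\quad
z\in\psi_{R\setminus\{z\}}(x)\text{ for some }z\in R.$$
For $x\in X_y\setminus R$ this says, by (i) at earlier stages, that
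$R\cup\{x,y\}$ is not free. That is true by (ii) at an earlier stage. So
\begin{equation}\label{eq.Z}
X_y\setminus R\subseteq Z_R.
\end{equation}
Outside the sets $Z_R$ we correct the extensions by adding points:
$$\varphi_{Q\cup\{y\}}(x)=\psi_Q(x)\cup
\bigl\{z\in\theta_y(Q)\setminus Q:x\ne z\text{ and }
x\notin Z_{Q\cup\{z\}}\bigr\}.$$
This map is Borel because $\theta_y(Q)$ is finite.
By \eqref{eq.Z} nothing is added when $x\in X_y\setminus Q$, so (i) holds.

To check (ii), let $F=R\cup\{y,x\}$ with $R\in[X_y]^{k+1}$ and $x\succ y$.
If $x\in Z_R$, then $F$ is not free, since
$\psi_Q(x)\subseteq\varphi_{Q\cup\{y\}}(x)$ for all $Q$.
If $x\notin Z_R$, choose $z\in R$ with $z\in\theta_y(R\setminus\{z\})$.
The correction for $Q=R\setminus\{z\}$ puts $z$ into $\eta(F\setminus\{z\})$,
and again $F$ is not free.
\end{proof}

With Lemma~\ref{lem.translate}(a) this gives the existence statements of
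Theorem~\ref{thm.separate}(b). The converses follow from
Theorem~\ref{thm.main}, and from Lemma~\ref{lem.translate}(c) and
Theorem~\ref{thm.BD}.

\subsection{Many variables and a large continuum}

For the other half of Theorem~\ref{thm.all}(c) we use the following statement,
where $k\ge2$.
\begin{itemize}
\item[$(*_k)$] There is a family $\mathcal{H}$ of $\aleph_1$ Borel maps
$\I^{k-1}\to\I$ such that every $k$-element subset of $\I$ can be listed as
$x,c_1,\dots,c_{k-1}$ with $x=H(c_1,\dots,c_{k-1})$ for some
$H\in\mathcal{H}$.
\end{itemize}
Models with coverings of this kind, even by continuous maps, are due to Abraham
and Geschke \cite{AG}. The Borel version has a short proof, which we include.

\begin{proof}[The statement $(*_k)$ is consistent with $\cont=\aleph_k$]
Start from $\cont=\aleph_k$ and iterate ccc forcings with finite supports for
$\omega_1$ steps.
At a given step let $X$ be the current unit interval; it has cardinality
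$\aleph_k$. Theorem~\ref{thm.Kur}, with $\alpha=2$ and $n=k$, provides
$\aleph_1$ maps $h:X^{k-1}\to X$ that do for the $k$-element subsets of $X$
what $(*_k)$ demands.

For each $Z\subseteq X^{k-1}$ the almost disjoint coding of $Z$
\cite[Ch.~II, \S2]{Kunen} is a $\sigma$-centered forcing of cardinality at most
$\aleph_k$ that adds a Borel set with trace $Z$ on $X^{k-1}$.
Force with the finite support product of these codings for the $\aleph_1$ sets
$\{c:h(c)<q\}$, with $q$ rational. This product is ccc, and afterwards every
$h$ is the restriction of a Borel map.

The iteration preserves cardinals, and it keeps $\cont=\aleph_k$ because
$\aleph_k^{\aleph_0}=\aleph_k$. Every finite set of reals appears at some step
before $\omega_1$, so the Borel maps added along the way witness $(*_k)$.
\end{proof}

In the next proof $k-1$ points are used to generate three others, to which a
scheme on $\omega_1$ is then applied. This device comes from
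\cite[Theorem~15]{AN}.

\begin{proposition}\label{prop.cover}
If $(*_k)$ holds, then for every $j$ there is a $j$-Borel scheme of size
$m=k+j+1$.
\end{proposition}

\begin{proof}
We may assume that $\mathcal{H}$ contains the projections and is closed under
forming $H(H_1,\dots,H_{k-1})$. List it as $\{H_\xi:\xi<\omega_1\}$.
For $c\in\I^{k-1}$ the set $\langle c\rangle=\{H_\xi(c):\xi<\omega_1\}$ then
contains the entries of $c$ and is closed under all members of $\mathcal{H}$.
From a $(k+2)$-element set $F$ we can remove, three times in succession, a
point that is the value of a member of $\mathcal{H}$ at remaining points.
The $k-1$ points that are left form a tuple $c$ with
$F\subseteq\langle c\rangle$.

For $x\in\langle c\rangle$ let $\iota(c,x)$ be the least $\xi$ with
$x=H_\xi(c)$. This is injective in $x$, and for each $\xi$ the set
$\{(c,x):\iota(c,x)=\xi\}$ is Borel.
Fix a reconstruction function $\theta$ of size $2$ on $\omega_1$.

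A \emph{pattern} consists of distinct indices $i_0,\dots,i_{k+1}\le m$ and
distinct countable ordinals $\xi_0,\xi_1,\xi_2$ with
$\xi_0\in\theta(\{\xi_1,\xi_2\})$.
A tuple $x\in[\I]^{m+1}$ \emph{fits} the pattern if
$$\iota(c,x_{i_l})=\xi_l\quad(l=0,1,2),\qquad\text{where }
c=(x_{i_3},\dots,x_{i_{k+1}}).$$
The tuples that fit a given pattern form a Borel set.
By the first paragraph and the choice of $\theta$, for every $x$ and every set
of $k+2$ indices there is a pattern on those indices that $x$ fits.

Well-order the patterns in type $\omega_1$. Let $\sigma$ omit $x_{i_0}$ from
$x$, where $i_0$ comes from the first pattern that $x$ fits.

The map $\sigma$ is finite-to-one. Given $\sigma(x)$ there are finitely many
possibilities for $c$, $x_{i_1}$ and $x_{i_2}$. These determine $\xi_1$ and
$\xi_2$, which leave finitely many possibilities for $\xi_0$ and hence for
$x_{i_0}=H_{\xi_0}(c)$.

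A section with at most $j$ variables fixes at least $k+2$ coordinates. So there
is a single pattern that all its points fit, and only countably many patterns
precede that one. The section therefore splits into countably many Borel sets,
on each of which $\sigma$ is a coordinate projection.
\end{proof}

Apply the proposition with $m-k-1$ in place of $j$ to get a $j$-Borel scheme of
any size $m>k+j$.
Apply it with $j+1$, and use parts (b) and (a) of Lemma~\ref{lem.translate}, to
get $j$-Borel learners with error at most $(k+j+2)/(d+1)$.
This completes the proof of Theorem~\ref{thm.all}.

\subsection{What is left}

Joint measurability settles the learning problem, in the negative.
Separate measurability does not, even when we know that $\cont=\aleph_2$.
In that case there is a separately Borel learner under $\MA$. In the Cohen
model there is none, although there is a separately Lebesgue one, because
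$\cov(\calN)=\aleph_1$ there. In the random model there is neither.

I do not know whether the converse in Theorem~\ref{thm.separate}(c) holds when
$\aleph_3\le\cont<\aleph_\omega$, nor whether $\MA$ together with
$\cont=\aleph_2$ implies that there is a $2$-Borel scheme.

\begin{thebibliography}{99}

\bibitem{AG}
U. Abraham and S. Geschke,
\emph{Covering $\mathbb{R}^{n+1}$ by graphs of $n$-ary functions and long
linear orderings of Turing degrees},
Proc. Amer. Math. Soc. \textbf{132} (2004), 3367--3377.

\bibitem{AN}
A. Andretta and L. Notaro,
\emph{The breadth of constructibility degrees and definable Sierpi\'nski's
coverings}, arXiv:2408.10182.

\bibitem{BJ}
T. Bartoszy\'nski and H. Judah,
\emph{Set theory. On the structure of the real line},
A K Peters, Wellesley (1995).

\bibitem{BD}
S. Ben-David, P. Hrube\v{s}, S. Moran, A. Shpilka and A. Yehudayoff,
\emph{Learnability can be undecidable},
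Nature Machine Intelligence \textbf{1} (2019), 44--48;
see also arXiv:1711.05195.

\bibitem{Freiling}
C. Freiling,
\emph{Axioms of symmetry: throwing darts at the real number line},
J. Symbolic Logic \textbf{51} (1986), 190--200.

\bibitem{Friedman}
H. Friedman,
\emph{A consistent Fubini--Tonelli theorem for nonmeasurable functions},
Illinois J. Math. \textbf{24} (1980), 390--395.

\bibitem{Hart}
K. P. Hart,
\emph{Machine learning and the Continuum Hypothesis},
arXiv:1901.04773 (2019).

\bibitem{Kechris}
A. S. Kechris,
\emph{Classical descriptive set theory},
Springer, New York (1995).

\bibitem{Kunen}
K. Kunen,
\emph{Set theory. An introduction to independence proofs},
North-Holland, Amsterdam (1980).

\bibitem{Kur}
C. Kuratowski,
\emph{Sur une caract\'erisation des alephs},
Fund. Math. \textbf{38} (1951), 14--17.

\bibitem{Pestov}
V. G. Pestov,
\emph{On a result of K. P. Hart about non-existence of measurable solutions to
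the discrete expectation maximization problem},
Comment. Math. Univ. Carolin. \textbf{64} (2023), 353--358.

\bibitem{Shipman}
J. Shipman,
\emph{Cardinal conditions for strong Fubini theorems},
Trans. Amer. Math. Soc. \textbf{321} (1990), 465--481.

\bibitem{Sier}
W. Sierpi\'nski,
\emph{Sur les rapports entre l'existence des int\'egrales
$\int_0^1f(x,y)\,dx$, $\int_0^1f(x,y)\,dy$ et
$\int_0^1dx\int_0^1f(x,y)\,dy$},
Fund. Math. \textbf{1} (1920), 142--147.

\bibitem{TW}
A. T\"ornquist and W. Weiss,
\emph{The $\Sigma^1_2$ counterparts to statements that are equivalent to the
Continuum Hypothesis},
J. Symbolic Logic \textbf{80} (2015), 1075--1090.

\end{thebibliography}

\end{document}
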